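\documentclass[final]{siamltex}
\usepackage{algorithm2e}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{A Doubling Method with Small Structured Backward Error for Solvable Lur'e Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

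\begin{abstract}
We present a deterministic doubling method for solvable Lur'e equations with $n$ states and $m$ inputs. The equations are first scaled, using a norm bound for one solution of the associated linear matrix inequality. With unit roundoff $\uu$, the method takes $O((n+m)^3\log^2\uu^{-1})$ operations and returns the exact stable Lagrangian subspace of an even pencil within $O((n+m)^3\uu\log^2\uu^{-1})$ of the scaled one, provided this quantity is small. No condition number enters the bound, and neither rank decisions nor extra precision are used. The pencil may be singular and may have defective imaginary or infinite eigenvalues. A randomized variant gives the same guarantee, with a larger power of $n$, for all Hamiltonian matrices that are not numerically close to having an imaginary eigenvalue.
\end{abstract}

\begin{keywords}
Lur'e equations, even matrix pencils, singular pencils, doubling algorithm, strong backward stability, Hamiltonian Schur form
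\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{STABLE DOUBLING}{LUR'E EQUATIONS}

\section{Introduction}
Let $A,Q\in\C^{n,n}$, $B,C\in\C^{n,m}$ and $R\in\C^{m,m}$, with $Q$ and $R$ Hermitian. The {\em Lur'e equations}
\begin{equation}\label{eq:lure}
\begin{aligned}
A^*X+XA+Q&=K^*K,\\
XB+C&=K^*L,\\
R&=L^*L
\end{aligned}
\end{equation}
ask for a Hermitian $X$ and a matrix $[K,L]$ with as few rows as possible. They govern linear-quadratic control, dissipativity and spectral factorization \cite{Wil71,Rei11}, and for invertible $R$ they reduce to an algebraic Riccati equation. Applications call for the maximal solution. It is encoded in a Lagrangian subspace attached to the even pencil $s\cE+\cH$, where
\begin{equation}\label{eq:pencil}
\cE=\mat{0&-I_n&0\\I_n&0&0\\0&0&0_m},\qquad
\cH=\mat{-G&A&B\\A^*&Q&C\\B^*&C^*&R}
\end{equation}
and $G=0$ \cite{Rei11}. We carry a Hermitian block $G$ along, so that Hamiltonian matrices are included as the case $m=0$.

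For singular $R$, the classical methods either deflate by a sequence of rank decisions \cite{WWS94} or replace $R$ by $R+\eps I$ \cite{Tre87}. Rank decisions may be arbitrarily ill-conditioned, and the regularized equation becomes ill-conditioned as $\eps\to0$. {\sc Poloni and Reis} \cite{PR11} avoid both by applying the structured doubling algorithm to a Cayley transform of the pencil. They prove convergence in exact arithmetic for regular pencils, under further nondegeneracy assumptions, and they observe very small residuals. Behind their work lies the question of whether Lur'e equations can be solved reliably in floating point arithmetic, whatever the Kronecker structure of the pencil may be.

The accepted standard for this is {\em strong backward stability}: the output should be exact for a nearby pencil with the same symmetry. This is difficult even for Riccati equations, where the search for such a method of cubic cost goes back to {\sc Paige and Van Loan} \cite{PVL81}. The Hamiltonian QR algorithm \cite{Bye86} needs an off-diagonal block of rank one. The method of \cite{BMX97} works with an embedding of twice the size. The method of \cite{CLM07} is designed for matrices without imaginary eigenvalues, and its difficulties with eigenvalue clusters are reduced in \cite{MSW09}. Doubling has been made more robust by well-conditioned bases \cite{MP12}; see also the survey \cite{Pol20}. For none of these general methods do we know an a priori bound on the structured backward error of the subspace that is independent of the spectrum. Algorithms of nearly cubic cost with complete finite precision analyses exist for unstructured eigenvalue problems \cite{BGKS23,Col26}, but an unstructured backward error does not make the computed subspace Lagrangian.

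In this work we answer the question, up to logarithmic factors. Let $\uu$ be the unit roundoff and $\ell=\lceil\log_2\uu^{-1}\rceil$. We assume that the linear matrix inequality (LMI) associated with \eqref{eq:lure} has a solution $Y$, and that the data are scaled so that $\norm{\cH}\le1$ and $\norm{Y}\le1/2$. The scaling needs an upper bound for $\norm Y$, but not $Y$ itself. Our method takes $O((n+m)^3\ell^2)$ operations in working precision. With $\eps\le1$ a fixed multiple of $(n+m)^3\ell^2\uu$, we prove the following.
\begin{enumerate}[(a)]
\item The output is exactly the stable Lagrangian subspace of an even pencil $s\cE+\wt\cH$ with $\norm{\wt\cH-\cH}\le2\eps$. It is the graph of a matrix $\wt X$, which is the maximal solution of Lur'e equations whose coefficients are perturbed by $O(\eps(1+\norm{\wt X}^2))$. Neither regularity of the pencil nor stabilizability is assumed (Theorem~\ref{thm:main}).
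\item If $(A,B)$ is stabilizable and the maximal solution satisfies $\norm{X_+}\le1/2$, then $\wt X\to X_+$ as $\uu\to0$, with an explicit H\"older exponent. This includes singular pencils, for which $X_+$ may be a discontinuous function of the data (Theorem~\ref{thm:forward}).
\item The first statement of (a) holds for every Hamiltonian matrix with $G,Q\ge0$. With randomization and $\eps$ of order $n^7\ell^2\uu$, it holds for every Hamiltonian matrix that cannot acquire an imaginary eigenvalue by a Hamiltonian perturbation of norm at most $\eps$ (Theorem~\ref{thm:ham}).
\end{enumerate}

The method regularizes both $\cH$ and its zero block at the level $\eps$. We show that this bounds a suitable condition number by $O(1/\eps)$, uniformly in the data. One run of doubling then has an error of order $\uu/\eps$, apart from factors depending on $n$, $m$ and $\ell$. By itself this gives only a backward error $\eps+\uu/\eps\ge\sqrt{\uu}$. The main new step removes the square root. We subtract the approximate solution, magnify the remaining problem, and restore the size of its coefficients by a polynomial congruence. This hardly changes the condition number, so it can be repeated $O(\ell)$ times, and the errors of the doubling runs drop out of the backward error.

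Several ingredients are known. The inner iteration is the inverse-free doubling of \cite{Mal93,BDG97}. We analyze it as an orthogonal reduction of a long block bidiagonal matrix, as is done for boundary value problems in \cite{Wri92}. Subtracting an approximate solution is the defect correction of \cite{MT88}; for mixed precision refinement of Riccati equations see \cite{ZZ26}. The congruence is modelled on the Newton--Schulz iteration \cite{Hig08}.

Section~\ref{sec:prelim} fixes notation and the arithmetic model. Section~\ref{sec:cond} introduces discrete-time problems and their condition number. Doubling is analyzed in Section~\ref{sec:doubling}, and the rescaling iteration in Section~\ref{sec:rescale}. In Section~\ref{sec:reduction} we transfer the results to even pencils. Lur'e equations are treated in Section~\ref{sec:lure} and Hamiltonian matrices in Section~\ref{sec:ham}. Section~\ref{sec:conc} lists open issues.

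\section{Control and Numerical Preliminaries}\label{sec:prelim}
All norms are Euclidean norms, $\ell_2$ norms of sequences indexed by $j\ge0$, or the induced operator norms. Matrices act on sequences term by term, and $[U;V]$ denotes $U$ stacked on $V$. A square matrix is {\em c-stable} ({\em d-stable}) if its spectrum lies in the open left half-plane (open unit disc). Unless stated otherwise, $O(t)$ denotes an object whose norm is at most an absolute constant times $t$. A hypothesis $t\ll1$ means that $t$ is below a sufficiently small absolute constant.

For Hermitian $\cH$, partitioned as in \eqref{eq:pencil}, and Hermitian $X$ we put
\[
T_X=\mat{X&0\\I_n&0\\0&I_m},\qquad
\cM(X)=T_X^*\cH T_X=\mat{A^*X+XA-XGX+Q&XB+C\\B^*X+C^*&R}.
\]
For $G=0$, the equations \eqref{eq:lure} read $\cM(X)=[K,L]^*[K,L]$, and the associated LMI is $\cM(Y)\ge0$. A solution $X_+$ is {\em maximal} if $Y\le X_+$ whenever $\cM(Y)\ge0$. It exists if the LMI is feasible and $(A,B)$ is stabilizable \cite{Rei11}.

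\begin{definition}
Let $\Xi=[\Xi_1;\Xi_2]\in\C^{2n,n}$ have full column rank. Its image is {\em Lagrangian} if $\Xi_1^*\Xi_2$ is Hermitian. It is a {\em stable Lagrangian subspace of $\cH$} if, in addition, there are $F\in\C^{m,n}$ and a c-stable $\Omega$ such that $U=[\Xi;F]$ satisfies
\begin{equation}\label{eq:defl}
\cE U\Omega+\cH U=0 .
\end{equation}
\end{definition}

For invertible $R$ the pencil has $2n$ finite eigenvalues, symmetric about the imaginary axis, so there is at most one such subspace. We recall its link with the maximal solution.

\begin{lemma}\label{lem:max}
Let $R>0$, and let $\im[X;I]$ be a stable Lagrangian subspace of $\cH$. Then $\cM(X)$ is positive semidefinite of rank $m$. If $G=0$, then $X$ is the maximal solution of \eqref{eq:lure}.
\end{lemma}
\begin{proof}
We may take $U=T_X[I;F]$. Since $T_X^*\cE T_X=0$, \eqref{eq:defl} gives $\cM(X)[I;F]=0$, and hence $\cM(X)=[-F,I]^*R[-F,I]$. If $G=0$, then $\Omega=A+BF$, and $\cM(Y)\ge0$ implies
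\[
\Omega^*(Y-X)+(Y-X)\Omega=[I;F]^*(\cM(Y)-\cM(X))[I;F]\ge0.
\]
As $\Omega$ is c-stable, $Y\le X$.
\end{proof}

We use the standard model of floating point arithmetic, without overflow or underflow, and write
\[
\ell=\lceil\log_2\uu^{-1}\rceil,\qquad \eta=(n+m)^3\uu,\qquad \eta'=\eta/\sqrt n .
\]
All matrices that we compute with have dimensions $O(n+m)$. For inputs of norm $O(1)$ and $\eta\ll1$, the following facts hold \cite[Chapter~3, Lemma~19.3, Theorems~19.4 and~20.3]{Hig02}.
\begin{enumerate}[(F1)]
\item Sums and products are computed with error $O(\eta')$. A result that should be Hermitian is made exactly Hermitian within the same bound.
\item Suppose that some columns of a matrix are triangularized by Householder reflections, which are also applied to the other columns. The computed result is an exactly unitary matrix times an $O(\eta')$ perturbation of the input.
\item Suppose that a least squares problem with one right-hand side is solved by Householder QR, and that its matrix has smallest singular value $\sigma$ with $\eta'/\sigma\ll1$. The computed solution is exact for a problem whose matrix and right-hand side are perturbed by $O(\eta')$.
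\end{enumerate}

\section{Conditioning of discrete-time Lur'e problems}\label{sec:cond}
A {\em triple} $P=(M,N,W)$ consists of $M,N\in\C^{n,r}$ and a Hermitian, possibly indefinite $W\in\C^{r,r}$. Later we will have $r=3n+m$. The distance of two triples is the largest distance of corresponding entries. For Hermitian $D\in\C^{n,n}$ we define
\[
\Pi_P(D)=W+M^*DM-N^*DN,\qquad P^D=(M,N,\Pi_P(D)).
\]
Let $\cK_P$ be the bounded self-adjoint operator on $\ell_2(\C^r)\times\ell_2(\C^n)$ that maps $(z,q)$ to $(f,g)$, where
\begin{equation}\label{eq:K}
f_j=Wz_j-N^*q_j+M^*q_{j+1},\qquad g_j=Mz_{j-1}-Nz_j,\qquad z_{-1}=0 .
\end{equation}
For $a\in\C^n$, let $\iota a$ be the pair $(f,g)$ whose only nonzero term is $g_0=-a$. We call $P$ {\em admissible} if $\cK_P$ is invertible. In this case $(z,q)=\cK_P^{-1}\iota a$ defines matrices $V_P$ and $X_P$ by $z_0=V_Pa$ and $q_0=X_Pa$. The {\em solution} $X_P=-\iota^*\cK_P^{-1}\iota$ is Hermitian. We put $\Lambda_P=MV_P$.

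\begin{lemma}\label{lem:structure}
Let $P$ be admissible, and write $V,X,\Lambda$ for $V_P,X_P,\Lambda_P$.
\begin{enumerate}[(i)]
\item We have $NV=I$, $\Pi_P(X)V=0$ and $\cK_P^{-1}\iota a=(V\Lambda^ja,X\Lambda^ja)_{j\ge0}$. The matrix $\Lambda$ is d-stable.
\item For Hermitian $D$ we have $\cK_{P^D}=\cS_D^*\cK_P\cS_D$, where
\[
\cS_D(z,q)=\bigl(z_j,\;q_j+\tfrac12D(Mz_{j-1}+Nz_j)\bigr)_{j\ge0},\qquad \cS_D^{-1}=\cS_{-D}.
\]
The triple $P^D$ is admissible, with solution $X-D$ and the same $V$ and $\Lambda$.
\item The {\em centered} triple $P^X$ satisfies
\begin{equation}\label{eq:centered}
\cK_{P^X}^{-1}=\mat{\cG&\cR\\\cR^*&0},\qquad \Pi_P(X)\,\cR=0 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The equation for $g_0$ gives $NV=I$. Deleting the first term of $\cK_P^{-1}\iota a$ yields $\cK_P^{-1}\iota\Lambda a$, which proves the formula. Thus $\Lambda^ja=Nz_j$ is square summable for every $a$. The equation $f_0=0$ reads $\Pi_P(X)V=0$.

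(ii) The quadratic form of $\cK_P$ is $\sum_j z_j^*Wz_j+2\RE\sum_j q_j^*(Mz_{j-1}-Nz_j)$. The substitution $\cS_D$ adds $\sum_jz_j^*(M^*DM-N^*DN)z_j$ to it. Since $\Pi_{P^D}(X-D)V=0$, the operator $\cK_{P^D}$ maps $(V\Lambda^ja,(X-D)\Lambda^ja)_j$ to $\iota a$.

(iii) Given $g\in\ell_2$, let $x_j=\Lambda x_{j-1}-g_j$ with $x_{-1}=0$. Then $x\in\ell_2$, and $\cK_{P^X}$ maps $(Vx,0)$ to $(0,g)$. So the lower right block vanishes and $\cR g=Vx$.
\end{proof}

\begin{definition}
With \eqref{eq:centered} and $\cR_0a=(V_P\Lambda_P^ja)_{j\ge0}$, the {\em condition number} of an admissible triple is
\[
\kappa(P)=\max\{1,\ \norm{\cG},\ \norm{\cR},\ \norm{\cR_0}^2\}.
\]
An admissible triple is {\em moderate} if $\norm M,\norm N,\norm W,\norm{X_P}\le3$.
\end{definition}

Note that $-\cR_0$ is the first block column of $\cR$ and that $\kappa(P^D)=\kappa(P)$. For moderate $P$, Lemma~\ref{lem:structure} gives
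\begin{equation}\label{eq:Kbounds}
\norm{\cK_P^{-1}}=O(\kappa(P)),\qquad \norm{\cK_P^{-1}\iota}=O(\kappa(P)^{1/2}).
\end{equation}
Because of the square root in the second bound, only the first power of $\kappa$ will appear in the error of the solution.

\begin{lemma}\label{lem:pert}
Let $P$ be moderate with $\kappa=\kappa(P)$, and let $P'$ have distance at most $\delta$ from $P$, where $\kappa\delta\ll1$. Then $P'$ is admissible, $X_{P'}=X_P+O(\kappa\delta)$, and $\kappa(P')\le(1+O(\kappa\delta))\kappa$.
\end{lemma}
\begin{proof}
Shift both triples by $D=X_P$, and denote the resulting operators by $\cK$ and $\cK'$. Then $\cK'-\cK=O(\delta)$, $\norm{\cK^{-1}}\le2\kappa$, $\norm{\cK^{-1}\iota}\le\sqrt\kappa$ and $\iota^*\cK^{-1}\iota=0$. So $\cK'$ is invertible. The identity $\cK'^{-1}=\cK^{-1}-\cK^{-1}(\cK'-\cK)\cK'^{-1}$ yields
\begin{gather*}
\cK'^{-1}=\cK^{-1}+O(\kappa^2\delta),\qquad \norm{\cK'^{-1}\iota}\le(1+O(\kappa\delta))\sqrt\kappa,\\
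X_{P'}-X_P=(\cK^{-1}\iota)^*(\cK'-\cK)\cK'^{-1}\iota=O(\kappa\delta).
\end{gather*}
Centering the second triple requires a further shift by $O(\kappa\delta)$. This multiplies $\cK'^{-1}$ on both sides by $I+O(\kappa\delta)$, and so changes it by $O(\kappa^2\delta)$. Finally, the operator $\cR_0$ of $P'$ is the $z$-part of $\cK'^{-1}\iota$.
\end{proof}

\section{Rounding errors in the doubling algorithm}\label{sec:doubling}
With $v_j=[z_j;q_j]$, the equations \eqref{eq:K} take the form
\begin{equation}\label{eq:bidiag}
-g_0=[N,0]\,v_0,\qquad \mat{f_j\\g_{j+1}}=\cA_0v_j+\cB_0v_{j+1},
\end{equation}
where
\[
\cA_0=\mat{W&-N^*\\M&0},\qquad \cB_0=\mat{0&M^*\\-N&0}.
\]
Each step of Algorithm~\ref{alg:doubling} eliminates every second unknown from this recursion.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a triple $P=(M,N,W)$}
\Output{a Hermitian approximation $D$ of $X_P$}
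\For{$i=0,\dots,\ell-1$}{
triangularize the middle block column by Householder reflections,
\[
U_i^*\mat{\cA_i&\cB_i&0\\0&\cA_i&\cB_i}=\mat{*&*&*\\\cA_{i+1}&0&\cB_{i+1}}
\]
}
Put $\mathcal F=[\,[N,0];\cA_\ell\,]$ and solve $\mathcal F\Psi\approx[I_n;0]$ in the least squares sense\;
Let $D$ be the Hermitian part of the last $n$ rows of $\Psi$\;
\caption{Inverse-free doubling}\label{alg:doubling}
\end{algorithm}

\begin{theorem}\label{thm:doubling}
Let $P$ be moderate with $\kappa=\kappa(P)$ and $\kappa\ell\eta\ll1$. Then Algorithm~\ref{alg:doubling} does not break down in floating point arithmetic, and $D=X_P+O(\kappa\ell\eta)$.
\end{theorem}
\begin{proof}
Write $\cK=\cK_P$ and $k=2^\ell$, and let $\cA_i,\cB_i$ denote the computed matrices. By (F2) their norms grow by at most $O(\eta')$ per step and thus remain $O(1)$. Moreover, step $i$ holds with an exactly unitary $U_i$ up to an error $O(\eta')$.

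Let $\cT$ be the block bidiagonal matrix that maps $(v_0,\dots,v_k)$ to $(\cA_0v_j+\cB_0v_{j+1})_{j<k}$. Apply $U_0^*$ to consecutive pairs of block rows, and set the first row of each pair aside. Then apply $U_1^*$ to pairs of the remaining rows, and so on. At each level, the errors of different pairs lie in disjoint rows, and each block column meets at most two of them. The whole error of one level therefore has norm $O(\eta')$. Summing over the levels, we obtain a unitary $\mathcal U$ with
\[
\mathcal U^*(\cT+O(\ell\eta'))=\mat{*&\mathcal Y&*\\\cA_\ell&0&\cB_\ell},
\]
where $\mathcal Y$ is square and acts on $v_1,\dots,v_{k-1}$.

Now restrict to sequences with $v_j=0$ for $j\ge k$, and include the row for $g_0$. By \eqref{eq:bidiag}, $\cT$ becomes the restriction of $\cK$, and its perturbation becomes an operator $\wt\cK=\cK+O(\ell\eta')$ on these sequences. By \eqref{eq:Kbounds}, each such sequence $e$ satisfies
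\begin{equation}\label{eq:lower}
\norm e\le O(\kappa)\norm{\cK e},\qquad \norm{\cK e}\le2\norm{\wt\cK e}.
\end{equation}
Hence $\mathcal Y$ is nonsingular. For any $v_0$, the rows containing $\mathcal Y$ can then be annihilated by the choice of $v_1,\dots,v_{k-1}$. It follows that $\norm{v_0}\le O(\kappa)\norm{\mathcal Fv_0}$, so (F3) applies.

Fix a column $a$ of $I_n$. Absorb the perturbation of $\mathcal F$ from (F3) into $\wt\cK$; this preserves \eqref{eq:lower}. The computed column of $\Psi$ is then the first term of the exact least squares solution $\widehat v$ of $\wt\cK\widehat v\approx b$, where $b=\iota a+O(\eta')$.

We compare it with $v=\cK^{-1}\iota a$. Let $t_j=\sum_{i\ge j}\norm{v_i}^2$. Since $(v_{j+i})_i=\cK^{-1}\iota Nz_j$, \eqref{eq:Kbounds} gives $t_j\le c\kappa(t_j-t_{j+1})$ with an absolute $c$. We have $k\ge1/\uu$ and may assume $c\kappa\le1/(2\ell\uu)$. Therefore
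\[
\norm{v_k}^2\le t_0\,e^{-k/(c\kappa)}\le t_0\,e^{-2\ell}=O(\kappa\uu^2).
\]
The truncation $v'$ of $v$ to $j<k$ thus has residual $b-\wt\cK v'=O(\sqrt\kappa\,\ell\eta')$. For $e=\widehat v-v'$, the vector $\wt\cK e$ is an orthogonal projection of this residual. By \eqref{eq:lower} and \eqref{eq:Kbounds}, the error in $q_0=X_Pa$ is
\[
\norm{\iota^*e}=\norm{(\cK^{-1}\iota)^*\cK e}=O(\kappa\ell\eta').
\]
Collecting the $n$ columns costs a factor $\sqrt n$.
\end{proof}

\section{A rescaling iteration}\label{sec:rescale}
In our application $\kappa$ is almost as large as $1/\eta$, so Theorem~\ref{thm:doubling} provides only a few correct digits. The error $X_P-D$ is the solution of $P^D$, and multiplying the weight $\Pi_P(D)$ by $\alpha>1$ magnifies it by $\alpha$. However, $\Pi_P(D)$ is small only on $\im V_P$, so repeating this would produce unbounded weights. The next lemma shows that the other directions can be shrunk at almost no cost in conditioning. From now on $\alpha=25/16$.

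\begin{lemma}\label{lem:zoom}
Let $P$ be moderate and $D$ Hermitian, with $\norm{\Pi_P(X_P)}\le1+\theta$ and $\norm{D-X_P}\le\theta\ll1$. Put
\begin{equation}\label{eq:zoom}
S=\Pi_P(D),\qquad T=I-\tfrac15S^2,\qquad P^+=(MT,\ NT,\ \alpha TST).
\end{equation}
Then $\norm T\le1$, $\norm{T^{-1}}\le\frac54+O(\theta)$ and $\norm{\alpha TST}\le1$. The triple $P^+$ is admissible, with
\[
X_{P^+}=\alpha(X_P-D),\qquad \kappa(P^+)\le(1+O(\theta))\,\kappa(P).
\]
\end{lemma}
\begin{proof}
Let $\Pi=\Pi_P(X_P)$. Then $S=\Pi+O(\theta)$ and $\norm S\le1+O(\theta)$, which gives the bounds for $T$ and $T^{-1}$. On $[-2,2]$, the polynomial $\alpha s(1-s^2/5)^2$ has maximal modulus $1$, attained at $s=\pm1$. This bounds $\alpha TST$.

With $\mathcal D=\diag(\alpha^{1/2}T,\alpha^{-1/2}I)$ we have $\cK_{P^+}=\mathcal D\cK_{P^D}\mathcal D$. This proves admissibility and the formula for $X_{P^+}$. The centered triple of $P^+$ is therefore $(MT,NT,\alpha T\Pi T)$, and its operator arises from that of $(M,N,\Pi)$ by the same congruence. So the blocks in \eqref{eq:centered} become
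\[
\cG^+=\alpha^{-1}T^{-1}\cG T^{-1},\qquad \cR^+=T^{-1}\cR.
\]
Since $\alpha=(5/4)^2$, we get $\norm{\cG^+}\le(1+O(\theta))\norm\cG$. Since $T^{-1}=I+\frac15T^{-1}S^2$ and $\Pi\cR=0$,
\[
\cR^+=\bigl(I+\tfrac15T^{-1}S(S-\Pi)\bigr)\cR=(I+O(\theta))\cR .
\]
This bounds both $\cR^+$ and its first block column.
\end{proof}

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a triple $P_0$}
\Output{a Hermitian matrix $\widehat X$}
\For{$j=0,\dots,2\ell-1$}{
compute $D_j$ by Algorithm~\ref{alg:doubling} applied to $P_j$\;
compute $P_{j+1}$ from $P_j$ and $D_j$ by \eqref{eq:zoom}\;
}
Evaluate $\widehat X=\sum_j\alpha^{-j}D_j$ by Horner's rule\;
\caption{Doubling with rescaling}\label{alg:rescale}
\end{algorithm}

Algorithm~\ref{alg:rescale} does not improve the forward error bound. Its purpose is to obtain the residual bounds \eqref{eq:residual}, which do not contain $\kappa$.

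\begin{theorem}\label{thm:rescale}
Let $P=(M,N,W)$ be admissible, with $\norm M,\norm N\le2$ and $\norm W,\norm{X_P},\norm{\Pi_P(X_P)}\le1$. Let $\kappa=\kappa(P)$ satisfy $\kappa\ell^2\eta\ll1$. Run Algorithm~\ref{alg:rescale} in floating point arithmetic on $P_0=P+O(\eta)$. Then it does not break down, and $\widehat X=X_P+O(\kappa\ell\eta)$. Moreover, there are $V\in\C^{r,n}$ with singular values in $[\frac12,1]$, a nonsingular $E\in\C^{n,n}$ and a d-stable $\Lambda$ such that
\begin{equation}\label{eq:residual}
\Pi_P(\widehat X)V=O(\eta),\qquad NV=E+O(\ell\eta),\qquad MV=\Lambda E+O(\ell\eta).
\end{equation}
\end{theorem}
\begin{proof}
Let $P_j=(M_j,N_j,W_j)$ and $D_j$ be the computed quantities. Let $S_j$, $T_j$, $P_j^+$ be obtained from them by evaluating \eqref{eq:zoom} exactly. Put $J=2\ell$, $\tau=\kappa\ell\eta$ and $\theta=c_0\tau$, with an absolute constant $c_0$ chosen below. By hypothesis we may assume $\ell\theta\ll1$.

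{\em Step 1: the iterates.} We show by induction that, for $j\le J$, the triple $P_j$ is moderate and
\[
\kappa(P_j)\le2\kappa,\qquad \norm{\Pi_{P_j}(X_{P_j})}\le1+\theta,\qquad \norm{X_{P_j}}\le\theta\ \text{ if }j\ge1 .
\]
For $j=0$ this follows from Lemma~\ref{lem:pert}. Suppose it holds up to $j$. Theorem~\ref{thm:doubling} gives $D_j=X_{P_j}+O(\tau)$. By Lemma~\ref{lem:zoom}, $P_j^+$ is moderate, with solution $O(\tau)$, weight of norm at most $1$, and condition number at most $(1+O(\theta))\kappa(P_j)\le3\kappa$. By (F1),
\begin{equation}\label{eq:update}
P_{j+1}=P_j^++O(\eta).
\end{equation}
Lemma~\ref{lem:pert} shows that $P_{j+1}$ is admissible with $X_{P_{j+1}}=O(\tau)$. Hence $\norm{\Pi_{P_{j+1}}(X_{P_{j+1}})}\le1+O(\tau)$. The constants in these $O(\tau)$ terms depend neither on $j$ nor on $c_0$, and we choose $c_0$ above all of them. In each step $\norm{M_j}$ and $\norm{N_j}$ grow by at most $O(\eta)$, and $\kappa(P_j)$ by at most a factor $1+O(\theta)$. Since $\ell\theta\ll1$, the induction is complete.

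{\em Step 2: the residual.} Let $X_J=X_{P_J}$ and $\Lambda=\Lambda_{P_J}$. Choose a nonsingular $E$ such that $V_J=V_{P_J}E$ has orthonormal columns. Then
\[
\Pi_{P_J}(X_J)V_J=0,\qquad N_JV_J=E,\qquad M_JV_J=\Lambda E .
\]
For $j=J-1,\dots,0$ define
\[
X_j=D_j+\alpha^{-1}X_{j+1},\qquad V_j=T_jV_{j+1},
\]
and put $V=V_0$. Then $\norm{V_j}\le1$. For $j\ge1$ we have $D_j=O(\theta)$, and hence $X_j=O(\theta)$. Since $\alpha^{-J}\le\uu$ and the errors in Horner's rule are damped geometrically, $\widehat X=X_0+O(\eta)=X_P+O(\tau)$.

From \eqref{eq:zoom} and \eqref{eq:update} we obtain
\[
\Pi_{P_{j+1}}(X_{j+1})=\alpha T_j\Pi_{P_j}(X_j)T_j+O(\eta).
\]
Multiply by $V_{j+1}$ from the right and by $\alpha^{-1}T_j^{-1}$ from the left. The last matrix has norm at most $\frac45+O(\theta)\le\frac56$. So $\rho_j=\norm{\Pi_{P_j}(X_j)V_j}$ satisfies
\[
\rho_j\le\tfrac56\rho_{j+1}+O(\eta),\qquad\rho_J=0 .
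\]
Thus $\rho_j=O(\eta)$ for all $j$, which proves the first part of \eqref{eq:residual}. By \eqref{eq:update} we also have $M_{j+1}V_{j+1}=M_jV_j+O(\eta)$, and likewise for $N_j$. Summation gives the other two parts.

{\em Step 3: the basis.} Since $X_j-D_j=O(\theta)$ and $\rho_j=O(\eta)$, we have $S_jV_j=O(\theta)$. Therefore
\[
V_{j+1}-V_j=\tfrac15T_j^{-1}S_j^2V_j=O(\theta).
\]
It follows that $\norm{V-V_J}=O(\ell\theta)\le\frac12$.
\end{proof}

\section{A discrete-time form of an even pencil}\label{sec:reduction}
We write vectors in $\C^{2n+m}$ as $w=[\lambda;x;u]$. To a Hermitian $\cH$ we attach the triple $P_\cH=(M,N,W)$ that acts on $z=[w;v]\in\C^{3n+m}$ by
\begin{equation}\label{eq:triple}
Mz=x+\tfrac12v,\qquad Nz=x-\tfrac12v,\qquad z^*Wz=w^*\cH w-2\RE\lambda^*v .
\end{equation}
This is a Cayley transform that requires no inversion. Its conditioning is governed by the midpoint rule for $\cE\dot w+\cH w=h$. For sequences $\xi_j=[q_j;y_j]\in\C^{2n}$ and $u_j\in\C^m$, this rule is
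\begin{equation}\label{eq:mid}
\cE\mat{\xi_{j+1}-\xi_j\\0}+\cH\bar w_j=h_j,\qquad \bar w_j=\mat{\frac12(\xi_j+\xi_{j+1})\\u_j}.
\end{equation}

\begin{definition}
Let $\gamma,\beta\ge1$. We say that $\cH$ {\em has bounds} $(\gamma,\beta)$ if all square summable solutions of \eqref{eq:mid} satisfy
\[
\norm{\bar w}\le\gamma\norm h+\sqrt\gamma\,\norm{y_0},\qquad\text{and}\qquad \norm{q_0}\le\beta\norm{y_0}\ \text{ if }h=0 .
\]
\end{definition}

\begin{lemma}\label{lem:mid}
Let $\norm\cH\le6$, and let $\cH$ have bounds $(\gamma,\beta)$. Then $P_\cH$ is admissible. The scaled triple $P=(M,N,W/(8\beta))$ satisfies the norm bounds of Theorem~\ref{thm:rescale}, and $\kappa(P)=O(\beta\gamma)$.
\end{lemma}
\begin{proof}
Let $\cK=\cK_{P_\cH}$ and $\cK(z,q)=(f,g)$. Split $f_j=[f_j^w;f_j^v]$ in the same way as $z_j=[w_j;v_j]$, and put $y_j=Nz_j$. Then \eqref{eq:K} is equivalent to $y_0=-g_0$ and
\begin{equation}\label{eq:rows}
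\begin{aligned}
f_j^w&=\cH w_j+[-v_j;\,q_{j+1}-q_j;\,0],&\qquad \lambda_j&=\tfrac12(q_j+q_{j+1})-f_j^v,\\
v_j&=y_{j+1}-y_j+g_{j+1},& x_j&=\tfrac12(y_j+y_{j+1}+g_{j+1}).
\end{aligned}
\end{equation}
So \eqref{eq:mid} holds with $\norm h=O(d)$, where $d=\norm f+\norm{(g_j)_{j\ge1}}$. Equation \eqref{eq:mid} bounds $\xi_{j+1}-\xi_j$, and hence $\xi_j$, by $O(\norm{\bar w_j}+\norm{h_j})$. Thus
\[
\norm{(z,q)}=O(\norm{\bar w}+d)=O(\gamma d+\sqrt\gamma\,\norm{g_0}).
\]
The self-adjoint operator $\cK$ is bounded below and therefore invertible. We obtain $\norm{\cK^{-1}}=O(\gamma)$, $\norm{\cK^{-1}\iota}^2=O(\gamma)$ and $\norm{X_{P_\cH}}\le\beta$. Also $\norm W\le7$, and
\begin{equation}\label{eq:Pi}
z^*\Pi_{P_\cH}(X)z=w^*\cH w-2\RE(\lambda-Xx)^*v
\end{equation}
gives $\norm{\Pi_{P_\cH}(X_{P_\cH})}\le7+\beta\le8\beta$.

Dividing $W$ by $\sigma=8\beta$ is a congruence of $\cK$ with $\diag(\sigma^{-1/2}I,\sigma^{1/2}I)$. It divides the solution by $\sigma$, leaves $\cR_0$ unchanged, and multiplies $\norm{\cK^{-1}}$ by at most $\sigma$. Centering $P$ changes the last norm by a bounded factor.
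\end{proof}

\begin{theorem}\label{thm:even}
In the setting of Lemma~\ref{lem:mid}, let $\beta\gamma\ell^2\eta\ll1$. Run Algorithm~\ref{alg:rescale} in floating point arithmetic on $P+O(\eta)$, and let $Z$ be the computed value of $8\beta\widehat X$. Then $\norm Z\le\frac43\beta$, and $\im[Z;I]$ is a stable Lagrangian subspace of $\cH+\Delta$ for a Hermitian $\Delta=O(\beta\ell\eta)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:rescale} applies, and its forward error bound gives the estimate for $Z$. Let $\delta=\beta\ell\eta$. Partition the matrix $V$ of that theorem as $[V_w;V_v]$ with $V_w=[V_\lambda;V_x;V_u]$. By \eqref{eq:residual} and \eqref{eq:Pi},
\begin{equation}\label{eq:Vrows}
\cH V_w+[-V_v;\,ZV_v;\,0]=O(\delta),\qquad V_\lambda=ZV_x+O(\delta).
\end{equation}
The first block row gives $\norm{V_va}\le6\norm{V_wa}+O(\delta)\norm a$. Since $\norm{Va}\ge\frac12\norm a$, the smallest singular value of $V_w$ is bounded below by a positive absolute constant.

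Put $E_x=\frac12(\Lambda+I)E$ and $E_v=(\Lambda-I)E$. Then $V_x=E_x+O(\ell\eta)$ and $V_v=E_v+O(\ell\eta)$. The matrix $E_x$ is nonsingular. The matrix $\Omega=E_x^{-1}E_v$ is similar to $2(\Lambda+I)^{-1}(\Lambda-I)$ and hence c-stable. Let
\[
U=[ZE_x;\,E_x;\,V_u]=V_w+O(\delta).
\]
Its pseudoinverse satisfies $U^\dagger U=I$ and $U^\dagger=O(1)$. Although $\Omega$ may be large, $\cE U\Omega=[-E_v;ZE_v;0]$. So \eqref{eq:Vrows} gives
\[
\Gamma:=\cE U\Omega+\cH U=O(\delta).
\]
Because $Z$ is exactly Hermitian, $U^*\cE U=0$, and $U^*\Gamma$ is Hermitian. Therefore
\[
\Delta=-\Gamma U^\dagger-(\Gamma U^\dagger)^*+(U^\dagger)^*(U^*\Gamma)U^\dagger
\]
is Hermitian, has norm $O(\delta)$, and satisfies $\Delta U=-\Gamma$. This is \eqref{eq:defl} for $\cH+\Delta$.
\end{proof}

\section{Stable solution of Lur'e equations}\label{sec:lure}
Throughout this section we assume that
\begin{equation}\label{eq:ass}
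\norm\cH\le1,\qquad G\ge0,\qquad \cM(Y)\ge0\ \text{ for some Hermitian $Y$ with }\norm Y\le\tfrac12 .
\end{equation}
For solvable Lur'e equations this is a normalization. Indeed, let $a>0$ and $b>0$ bound the norms of $[A,B]$ and $\cM(0)$, and let $\rho$ bound the norm of some solution of the LMI. Put $\sigma=\max\{2\rho,b/a\}$. Dividing $A,B$ by $2a$ and $Q,C,R$ by $2a\sigma$ divides all solutions by $\sigma$ and establishes \eqref{eq:ass}. If $\cM(0)\ge0$, as in standard linear-quadratic control, one can take $\rho=0$.

For $0<\eps\le1$ define
\begin{equation}\label{eq:reg}
\cH_\eps=\cH+\eps\mat{-I&0&0\\0&I&0\\0&0&I},\qquad
\Theta=\mat{I&0&0\\-I&I&0\\0&0&I},\qquad \cH'=\Theta^*\cH_\eps\Theta .
\end{equation}
We have $\Theta^*\cE\Theta=\cE$, $\norm{\Theta^{\pm1}}^2\le3$ and $\norm{\cH'}\le6$. The term $-\eps I$ makes stabilizability unnecessary. The congruence replaces the unknown $X$ by $X(I+X)^{-1}$, which stays bounded even when $X$ is large.

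\begin{lemma}\label{lem:energy}
Under \eqref{eq:ass}, the matrix $\cH'$ has bounds $(\gamma,3)$ with $\gamma=O(1/\eps)$.
\end{lemma}
\begin{proof}
Split $w=[\lambda;x;u]$ as $w_++w_-$, with $w_+=[Yx;x;u]$ and $w_-=[\lambda-Yx;0;0]$. By \eqref{eq:ass},
\begin{equation}\label{eq:signs}
w_+^*\cH_\eps w_+\ge\eps\bigl(\tfrac34\norm x^2+\norm u^2\bigr)\ge\tfrac35\eps\norm{w_+}^2,\qquad
w_-^*\cH_\eps w_-\le-\eps\norm{w_-}^2 .
\end{equation}
Define $\Sigma w=w_+-w_-$, so that $\norm\Sigma\le2$. Using $\norm\lambda^2\le2\norm{w_-}^2+\frac12\norm x^2$, we get
\[
\RE(\Sigma w)^*\cH_\eps w=w_+^*\cH_\eps w_+-w_-^*\cH_\eps w_-\ge\tfrac12\eps\norm w^2 .
\]
The form $(\Sigma w_1)^*\cE w_2=\lambda_1^*x_2+x_1^*\lambda_2-2x_1^*Yx_2$ is Hermitian. Its value at $w_1=w_2=w$ is $2\psi(\lambda,x)$, where
\[
\psi(\lambda,x)=\RE x^*(\lambda-Yx).
\]

Take a square summable solution of \eqref{eq:mid} for $\cH'$, with initial value $[q_0;a]$. Multiplication by $\Theta$ turns it into a solution for $\cH_\eps$ with $\xi_0=[q_0;y_0]$ and $y_0=a-q_0$. The norms of $\bar w$ and $h$ change by bounded factors. For this solution, multiply \eqref{eq:mid} by $(\Sigma\bar w_j)^*$ and take real parts. The first term becomes $\psi(\xi_{j+1})-\psi(\xi_j)$, so summation over $j$ gives
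\[
\tfrac12\eps\norm{\bar w}^2\le\psi(\xi_0)+2\norm{\bar w}\norm h .
\]
On the other hand,
\[
\psi(\xi_0)=\RE y_0^*a-y_0^*(I+Y)y_0\le\norm{y_0}\norm a-\tfrac12\norm{y_0}^2\le\tfrac12\norm a^2 .
\]
Hence $\norm{\bar w}\le4\norm h/\eps+\norm a/\sqrt\eps$. If $h=0$, then $\psi(\xi_0)\ge0$. This forces $\norm{y_0}\le2\norm a$, and so $\norm{q_0}\le3\norm a$.
\end{proof}

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$\cH$ satisfying \eqref{eq:ass}, and $\eps$}
\Output{a Hermitian $Z$, representing the subspace $\im[Z;I-Z]$}
Form $\cH'$ by \eqref{eq:reg} and $P_{\cH'}=(M,N,W)$ by \eqref{eq:triple}\;
Compute $\widehat X$ by Algorithm~\ref{alg:rescale} applied to $(M,N,W/24)$\;
Set $Z=24\widehat X$\;
\caption{A stable method for Lur'e equations}\label{alg:lure}
\end{algorithm}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_1$ with the following property. Let $\cH$ satisfy \eqref{eq:ass}, and let $c_1(n+m)^3\ell^2\uu\le\eps\le1$. In floating point arithmetic, Algorithm~\ref{alg:lure} applied to the rounded data terminates without breakdown after $O((n+m)^3\ell^2)$ operations. Its output satisfies $\norm Z\le4$, and the following statements hold.
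\begin{enumerate}[(i)]
\item The subspace $\im[Z;I-Z]$ is the unique stable Lagrangian subspace of a Hermitian matrix $\wt\cH$ with $\norm{\wt\cH-\cH}\le2\eps$.
\item The matrix $\wt X=Z(I-Z)^{-1}$ exists. It satisfies $\cM(\wt X)\ge-2\eps I$, and $\wt X\ge Y$ for every $Y$ as in \eqref{eq:ass}.
\item If $G=0$, then $\wt X$ is the maximal solution of Lur'e equations whose coefficients satisfy
\begin{gather*}
\norm{[\wt A-A,\ \wt B-B]}\le2\eps(1+\norm{\wt X}),\\
\left\lVert\mat{\wt Q-Q&\wt C-C\\\wt C^*-C^*&\wt R-R}\right\rVert\le2\eps(1+\norm{\wt X}^2).
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}
There are $2\ell$ calls of Algorithm~\ref{alg:doubling}, each with $\ell+1$ QR factorizations. This gives the operation count.

(i) Rounding the data and forming the triple cause errors $O(\eta)$. By Lemma~\ref{lem:energy}, Theorem~\ref{thm:even} applies to $\cH'$ with $\beta=3$ if $c_1$ is large. Undoing the congruence, we see that $\im[Z;I-Z]$ is a stable Lagrangian subspace of $\wt\cH=\cH_\eps+O(\ell\eta)$. For large $c_1$,
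\begin{equation}\label{eq:quarter}
\norm{\wt\cH-\cH_\eps}\le\eps/4 .
\end{equation}
Since \eqref{eq:ass} implies $R\ge0$, the trailing $m\times m$ block of $\wt\cH$ is positive definite. This gives uniqueness.

(ii) Let $U,\Omega$ be as in \eqref{eq:defl} for $\wt\cH$, and let $w(t)=Ue^{\Omega t}a$ with $a\ne0$. Then $\cE\dot w+\wt\cH w=0$. In the notation of Lemma~\ref{lem:energy}, \eqref{eq:signs} and \eqref{eq:quarter} give
\[
\tfrac{d}{dt}\psi=\RE(\Sigma w)^*\cE\dot w=-w_+^*\wt\cH w_++w_-^*\wt\cH w_-<0 .
\]
As $w(t)\to0$, we conclude that $\psi(\lambda,x)>0$ for every nonzero $[\lambda;x]\in\im[Z;I-Z]$. In particular $x\ne0$. So $I-Z$ is nonsingular and $\wt X>Y$. By \eqref{eq:quarter}, $\wt\cH\le\cH+\diag(0_n,2\eps I_{n+m})$. Lemma~\ref{lem:max} now yields $0\le T_{\wt X}^*\wt\cH T_{\wt X}\le\cM(\wt X)+2\eps I$.

(iii) Let $\Delta_{11}$ be the leading $n\times n$ block of $\wt\cH$, so that $\norm{\Delta_{11}}\le2\eps$. The matrix
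\[
\wt\cH-[I,-\wt X,0]^*\,\Delta_{11}\,[I,-\wt X,0]
\]
has a zero leading block, and its other blocks satisfy the stated bounds. It acts on $U$ in the same way as $\wt\cH$, and it has the same trailing block. Lemma~\ref{lem:max} completes the proof.
\end{proof}

The basis $[Z;I-Z]$ always has condition number $O(1)$. If $\norm{\wt X}=O(1)$, then $(I-Z)^{-1}=I+\wt X$ is bounded as well, and $\wt X$ can be formed with error $O(\eta)$. In that case $\cM(\wt X)$ is within $O(\eps)$ of a positive semidefinite matrix of rank $m$. Keeping the positive parts of its $m$ largest eigenvalues gives $K$ and $L$ with residual $O(\eps)$ in \eqref{eq:lure}. These factors have $m$ rows; the possibly smaller rank belonging to the unperturbed equations is not determined. For real data, all computations and all perturbations above are real.

A small backward error alone does not imply convergence to $X_+$. For example, the scalar equations with $A=-1/2$, $Q=1/4$ and $C=R=0$ have $X_+=1/4$ if $B=0$, but $X_+=0$ if $B\ne0$. Convergence holds because the perturbation in part (ii) has a sign. Exponents of the kind appearing next are familiar from cheap control \cite{Fra79,SS87,GS08}. We give a direct proof that covers indefinite weights and singular pencils.

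Factor $\cM(X_+)=[K,L]^*[K,L]$ with $[K,L]$ of full row rank, and let
\[
\mathcal P(s)=\mat{sI-A&-B\\K&L}.
\]
Let $\nu\ge0$ be the least integer such that, in the Kronecker form of $\mathcal P$ \cite{Gan59}, the blocks for imaginary eigenvalues have size at most $\nu$ and those for infinite eigenvalues have size at most $\nu+1$. The coefficient of $s$ has rank $n$, so $\nu\le n$.

\begin{theorem}\label{thm:forward}
In Theorem~\ref{thm:main}, let $G=0$, let $(A,B)$ be stabilizable, and let $\norm{X_+}\le1/2$. Then
\[
0\le\wt X-X_+\le c\,\eps^{1/\max\{1,2\nu\}}I,
\]
where $c$ depends on $\cH$ but not on $\eps$ or $\uu$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:main}(ii) with $Y=X_+$. In the rest of the proof, constants may depend on $\cH$.

We first show that $\mathcal P(s)$ has full row rank for $\RE s>0$. Otherwise it has a left null vector $[a^*,b^*]$, necessarily with $a\ne0$. With $y=Kx+Lu$, the quadratic form of $\cM(X_++taa^*)$ at $[x;u]$ is
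\[
\norm y^2+2t(\RE s)\,|a^*x|^2+2t\RE(\overline{a^*x}\;b^*y).
\]
This is nonnegative for small $t>0$, which contradicts maximality.

Let $z=[x;u]\in L_2(0,\infty)$ satisfy $\dot x=Ax+Bu$ and $x(0)=x_0$, with $\norm{x_0}=1$. Then
\begin{equation}\label{eq:cost}
x_0^*(\wt X-X_+)x_0=\int_0^\infty z^*\bigl(\cM(X_+)-\cM(\wt X)\bigr)z\,dt\le\norm{[K,L]z}_{L_2}^2+2\eps\norm z_{L_2}^2 .
\end{equation}
Every stable, strictly proper rational solution of $[sI-A,-B]\widehat z=x_0$ is the Laplace transform of such a $z$. A stabilizing feedback provides one, say $\widehat z_0$.

Next we solve $\mathcal P\widehat z_1=[x_0;0]$ block by block in the Kronecker form. By the rank property, three types of blocks occur.
\begin{itemize}
\item A block with one more column than rows is a chain of integrators. It has a stable, strictly proper solution.
\item A finite Jordan block gives a strictly proper solution with its pole in the closed left half-plane.
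\item An infinite block of size $k$ gives a polynomial of degree at most $k-2$, because $[x_0;0]$ lies in the image of the coefficient of $s$.
\end{itemize}
So $\widehat z_1=O(|s|^{\nu-1})$ at infinity. Its only poles in the closed right half-plane are at the imaginary eigenvalues $i\omega_j$ of $\mathcal P$, and they have order at most $\nu$. Both $\widehat z_0$ and $\widehat z_1$ can be chosen linear in $x_0$.

If $\nu=0$, take $\widehat z=\widehat z_1$ in \eqref{eq:cost}. Otherwise, for $0<h\le1$, take
\[
\widehat z=\varphi\widehat z_1+(1-\varphi)\widehat z_0,\qquad
\varphi(s)=\Bigl(\frac1{1+hs}\prod_j\frac{s-i\omega_j}{s-i\omega_j+h}\Bigr)^{\nu}.
\]
This function is stable and strictly proper, and $[K,L]\widehat z=(1-\varphi)[K,L]\widehat z_0$. On the imaginary axis every factor of $\varphi$ has modulus at most $1$. There we obtain
\begin{align*}
\norm{(1-\varphi)\widehat z_0}&\le c\Bigl(\frac h{|1+hs|}+\sum_j\frac h{|s-i\omega_j+h|}\Bigr),\\
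\norm{\varphi\widehat z_1}&\le c\Bigl(\frac{(1+|s|)^{\nu-1}}{|1+hs|^\nu}+\sum_j\frac1{|s-i\omega_j+h|^\nu}\Bigr).
\end{align*}
The squared $L_2$ norms are $O(h)$ and $O(h^{1-2\nu})$. By Parseval's identity, \eqref{eq:cost} is $O(h+\eps h^{1-2\nu})$. It remains to put $h=\eps^{1/(2\nu)}$.
\end{proof}

The proof uses only $\wt X\ge X_+$ and $\cM(\wt X)\ge-2\eps I$. It therefore also bounds the error of the classical regularization $R+\eps I$, for which the lack of an estimate is pointed out in \cite{PR11}.

\section{Hamiltonian matrices}\label{sec:ham}
Let $m=0$. Then $\cE\cH$ is a general Hamiltonian matrix, and \eqref{eq:defl} describes its stable invariant subspace. If $G,Q\ge0$ and $\norm\cH\le1$, then \eqref{eq:ass} holds with $Y=0$. So Theorem~\ref{thm:main} covers all Hamiltonian matrices of standard linear-quadratic control, with no condition on the spectrum. For indefinite blocks, as in $H_\infty$ control, we replace \eqref{eq:reg} by a random shift and a random rotation
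\[
\Theta_\phi=\mat{\cos\phi\,I&-\sin\phi\,I\\\sin\phi\,I&\cos\phi\,I},\qquad\Theta_\phi^*\cE\Theta_\phi=\cE .
\]
The proof uses the monotone rotation of Lagrangian subspaces, which is classical in oscillation theory \cite{Atk64}.

\begin{theorem}\label{thm:ham}
There is an absolute constant $c_2$ with the following property. Let $m=0$, $\norm\cH\le1$ and $c_2n^7\ell^2\uu\le\eps\le1$. Assume that $\cE(\cH+\mu I)$ has no imaginary eigenvalue for any $\mu\in[-\eps,\eps]$.

Divide $[-\eps,\eps]$ into $512n^2$ equal intervals, and let $\mu_0$ be the midpoint of a uniformly chosen one. Independently, choose $\phi$ uniformly from $\{\pi j/(8n):1\le j\le8n\}$. Compute $Z$ as in Theorem~\ref{thm:even} from $\cH'=\Theta_\phi^*\cH\Theta_\phi+\mu_0I$, with $\beta=16n$. This takes $O(n^3\ell^2)$ operations. With probability at least $3/4$, there is no breakdown, $\norm Z=O(n)$, and $\im\Theta_\phi[Z;I]$ is the stable invariant subspace of a Hamiltonian matrix within $2\eps$ of $\cE\cH$.
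\end{theorem}
\begin{proof}
{\em Step 1: total variation of the stable subspace.} Every Lagrangian subspace has the form $\{[\lambda;x]:x+i\lambda=U(x-i\lambda)\}$ with a unique unitary $U$. It is a graph $\im[X;I]$ exactly if $-1$ is not an eigenvalue of $U$. In that case $U=(I+iX)(I-iX)^{-1}$ and $\norm X\le2\norm{(I+U)^{-1}}$. The change of variables $w=\Theta_\phi w'$ multiplies $U$ by $e^{2i\phi}$.

The stable and unstable subspaces of $\cE(\cH+\mu I)$ are Lagrangian and depend smoothly on $\mu\in[-\eps,\eps]$. Let $U_s(\mu)$ and $U_a(\mu)$ be their unitary matrices, and let a dot denote $d/d\mu$. Locally, after a rotation, the stable subspace is a graph with $[X;I]^*(\cH+\mu I)[X;I]=0$. Differentiation gives $\dot X\Omega+\Omega^*\dot X+I+X^2=0$ with c-stable $\Omega$. Hence $\dot X>0$ and
\[
-iU_s^*\dot U_s=2(I+iX)^{-1}\dot X(I-iX)^{-1}>0 .
\]
In the same way $-iU_a^*\dot U_a<0$. The two subspaces are complementary, so $1$ is never an eigenvalue of $U_a^*U_s$. The sum of the arguments of its eigenvalues, taken in $(0,2\pi)$, is thus a continuous branch of $\arg\det(U_a^*U_s)$. Its derivative is $\tr(-iU_s^*\dot U_s)-\tr(-iU_a^*\dot U_a)\ge\norm{\dot U_s}$. Therefore
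\[
\int_{-\eps}^{\eps}\norm{\dot U_s}\,d\mu\le2\pi n .
\]

{\em Step 2: the random choices.} This integral exceeds $1/(8n)$ on at most $16\pi n^2$ of the intervals, which is less than one eighth of them. The $8n$ possible points $-e^{-2i\phi}$ have mutual distances at least $1/(2n)$. So at most $n$ of them are closer than $1/(4n)$ to the spectrum of $U_s(\mu_0)$. Hence, with probability at least $3/4$, we have $\norm{(I+e^{2i\phi}U_s(\mu))^{-1}}\le8n$ on the whole chosen interval. Assume this, and put $\rho=\eps/(512n^2)$. Then for $|t|\le\rho$ the stable subspace of $\cH'+tI$ is the graph of a matrix $X(t)$ with $\norm{X(t)}\le\beta$.

{\em Step 3: conditioning.} In \eqref{eq:mid} for $\cH'+tI$, substitute $q_j=X(t)y_j+q_j'$. The system becomes triangular. It consists of a d-stable backward recursion for $q'$ and a d-stable forward recursion for $y$, whose matrices are Cayley transforms of $\Omega^*$ and $\Omega$. Thus $\cH'+tI$ has bounds $(\gamma_t,\beta)$ for some finite $\gamma_t$, and $q_0=X(t)y_0$ if $h=0$. By Lemma~\ref{lem:mid}, the operator $\cK(t)$ of $P_{\cH'+tI}$ is invertible, and $X(t)=-\iota^*\cK(t)^{-1}\iota$.

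We have $\cK(t)=\cK(0)+t\cQ$, where $\cQ$ is the orthogonal projector onto the $w$-components. Let $\cT=\cQ\cK(0)^{-1}\cQ$. Then $I+t\cT$ is invertible for all $t\in[-\rho,\rho]$. Since $\cT$ is self-adjoint, $\norm\cT\le1/\rho$. For $w(t)=\cQ\cK(t)^{-1}\iota a$ we have $w(0)=(I+t\cT)w(t)$, and so
\[
\tfrac{d}{dt}\,a^*X(t)a=\norm{w(t)}^2\ge\tfrac14\norm{w(0)}^2 .
\]
Integration over $[-\rho,\rho]$ gives $\norm{w(0)}^2\le4\beta\norm a^2/\rho$.

By \eqref{eq:rows}, a square summable solution of \eqref{eq:mid} for $\cH'$ yields a solution $z_j=[\bar w_j;y_{j+1}-y_j]$ of \eqref{eq:K} whose only nonzero data are $f^w=h$ and $g_0=-y_0$. Hence
\[
\norm{\bar w}\le\norm h/\rho+(4\beta/\rho)^{1/2}\norm{y_0}.
\]
So $\cH'$ has bounds $(\gamma,\beta)$ with $\gamma=4\beta/\rho=O(n^3/\eps)$. For large $c_2$, Theorem~\ref{thm:even} applies and gives a perturbation of norm $O(n\ell\eta)\le\eps$. The shift $\mu_0$ contributes at most another $\eps$.
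\end{proof}

Both Theorem~\ref{thm:main} and Theorem~\ref{thm:ham} deliver a basis with condition number $O(n)$ or better, which can be orthonormalized stably. An orthonormal basis $\Xi$ gives the unitary symplectic matrix $[\Xi,\cE\Xi]$, which block triangularizes the nearby Hamiltonian matrix. For these two classes of matrices, the computation of a Hamiltonian Schur form with small structured backward error is thereby reduced to an unstructured Schur decomposition of order $n$.

\section{Conclusion and open issues}\label{sec:conc}
Solvable Lur'e equations, scaled as in \eqref{eq:ass}, can be solved in working precision and at nearly cubic cost, with a structured backward error in the pencil that does not depend on its Kronecker structure. Regularization close to the roundoff level suffices for this, because the rescaling iteration keeps the large condition number out of the backward error.

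The results are worst-case bounds, and we have not carried out numerical experiments. The powers of $n$ and the absolute constants have not been optimized, and a practical code would need stopping criteria in place of the fixed step counts. It remains open whether the factors $\ell^2$ in the cost and in the error can be removed, and whether the scaling can be found without a prior bound on a solution of the LMI. A deterministic version of Theorem~\ref{thm:ham} at the same cost, and a variant that exploits low rank in large problems, would also be of interest.

\begin{thebibliography}{99}

\bibitem{Atk64}
{\sc F.~V. Atkinson}, {\em Discrete and Continuous Boundary Problems}, Academic Press, New York, 1964.

\bibitem{BDG97}
{\sc Z.~Bai, J.~Demmel, and M.~Gu}, {\em An inverse free parallel spectral divide and conquer algorithm for nonsymmetric eigenproblems}, Numer. Math., 76 (1997), pp.~279--308.

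\bibitem{BGKS23}
{\sc J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava}, {\em Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math., 23 (2023), pp.~1959--2047.

\bibitem{BMX97}
{\sc P.~Benner, V.~Mehrmann, and H.~Xu}, {\em A new method for computing the stable invariant subspace of a real {H}amiltonian matrix}, J. Comput. Appl. Math., 86 (1997), pp.~17--43.

\bibitem{Bye86}
{\sc R.~Byers}, {\em A {H}amiltonian {QR} algorithm}, SIAM J. Sci. Statist. Comput., 7 (1986), pp.~212--229.

\bibitem{CLM07}
{\sc D.~Chu, X.~Liu, and V.~Mehrmann}, {\em A numerical method for computing the {H}amiltonian {S}chur form}, Numer. Math., 105 (2007), pp.~375--412.

\bibitem{Col26}
{\sc M.~J. Colbrook}, {\em Schur decomposition with logarithmic precision in cubic time up to logarithmic factors}, arXiv:2611.29923, 2026.

\bibitem{Fra79}
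{\sc B.~A. Francis}, {\em The optimal linear-quadratic time-invariant regulator with cheap control}, IEEE Trans. Automat. Control, 24 (1979), pp.~616--621.

\bibitem{Gan59}
{\sc F.~R. Gantmacher}, {\em The Theory of Matrices}, Chelsea, New York, 1959.

\bibitem{GS08}
{\sc M.~Guerra and A.~Sarychev}, {\em Measuring singularity of generalized minimizers for control-affine problems}, arXiv:0809.2363, 2008.

\bibitem{Hig02}
{\sc N.~J. Higham}, {\em Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{Hig08}
{\sc N.~J. Higham}, {\em Functions of Matrices: Theory and Computation}, SIAM, Philadelphia, 2008.

\bibitem{Mal93}
{\sc A.~N. Malyshev}, {\em Parallel algorithm for solving some spectral problems of linear algebra}, Linear Algebra Appl., 188/189 (1993), pp.~489--520.

\bibitem{MP12}
{\sc V.~Mehrmann and F.~Poloni}, {\em Doubling algorithms with permuted {L}agrangian graph bases}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~780--805.

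\bibitem{MSW09}
{\sc V.~Mehrmann, C.~Schr\"oder, and D.~S. Watkins}, {\em A new block method for computing the {H}amiltonian {S}chur form}, Linear Algebra Appl., 431 (2009), pp.~350--368.

\bibitem{MT88}
{\sc V.~Mehrmann and E.~Tan}, {\em Defect correction methods for the solution of algebraic {R}iccati equations}, IEEE Trans. Automat. Control, 33 (1988), pp.~695--698.

\bibitem{PVL81}
{\sc C.~Paige and C.~Van~Loan}, {\em A {S}chur decomposition for {H}amiltonian matrices}, Linear Algebra Appl., 41 (1981), pp.~11--32.

\bibitem{Pol20}
{\sc F.~Poloni}, {\em Iterative and doubling algorithms for {R}iccati-type matrix equations: a comparative introduction}, arXiv:2005.08903, 2020.

\bibitem{PR11}
{\sc F.~Poloni and T.~Reis}, {\em The {SDA} method for numerical solution of {L}ur'e equations}, arXiv:1101.1231, 2011.

\bibitem{Rei11}
{\sc T.~Reis}, {\em Lur'e equations and even matrix pencils}, Linear Algebra Appl., 434 (2011), pp.~152--173.

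\bibitem{SS87}
{\sc A.~Saberi and P.~Sannuti}, {\em Cheap and singular controls for linear quadratic regulators}, IEEE Trans. Automat. Control, 32 (1987), pp.~208--219.

\bibitem{Tre87}
{\sc H.~L. Trentelman}, {\em Families of linear-quadratic problems: continuity properties}, IEEE Trans. Automat. Control, 32 (1987), pp.~323--329.

\bibitem{WWS94}
{\sc H.~Weiss, Q.~Wang, and J.~L. Speyer}, {\em System characterization of positive real conditions}, IEEE Trans. Automat. Control, 39 (1994), pp.~540--544.

\bibitem{Wil71}
{\sc J.~C. Willems}, {\em Least squares stationary optimal control and the algebraic {R}iccati equation}, IEEE Trans. Automat. Control, 16 (1971), pp.~621--634.

\bibitem{Wri92}
{\sc S.~J. Wright}, {\em Stable parallel algorithms for two-point boundary value problems}, SIAM J. Sci. Statist. Comput., 13 (1992), pp.~742--764.

\bibitem{ZZ26}
{\sc J.~Zhang and Y.~Zhou}, {\em Newton-based mixed precision iterative refinement for large-scale sparse continuous-time algebraic {R}iccati equations}, arXiv:2607.14742, 2026.

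\end{thebibliography}
\end{document}
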